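# Converse Theorems for Annealed Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annealed Sequential Monte Carlo (ASMC) estimates a normalising constant without bias, however badly its Markov kernels mix. With $T$ steps and $R$ resampling events, it needs exponentially many particles once $TR$ falls well below $\Lambda^2$, where $\Lambda$ is the global barrier of the annealing path. We prove that this transition is a property of the estimation problem. We allow any algorithm that moves $N$ particles with black-box invariant kernels, with arbitrary adaptation and post-processing, and ask only that it never overestimates in expectation. For high-dimensional product targets, even if the kernels happen to mix perfectly, the particle requirement in the exponential regime is $\log N\sim\Lambda^2/(2TR)$, and ASMC attains it. If the guarantee is required only for reversible kernels, the exact threshold drops to $\Lambda^2/\{2(T+\sqrt{TR})^2\}$. For such kernels we also construct an estimator from independent annealing runs that keeps the guarantee and needs order $\Lambda$ sequential steps, where annealed importance sampling needs order $\Lambda^2$. The underlying converse is non-asymptotic and yields bounds for every geometric path.

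## 1 Introduction

Annealed Importance Sampling (AIS) (Jarzynski, 1997; Neal, 2001) and SMC samplers (Del Moral et al., 2006) estimate a normalising constant $Z$ by moving particles along a path from a reference $\eta$ to a target $\pi$. Their output satisfies $\mathbb E[\hat Z]=Z$ for any choice of invariant kernels, so $\mathbb P[\hat Z\ge Z/\epsilon]\le\epsilon$. A large estimate is therefore evidence that $Z$ is large, even when nothing is known about mixing (Grosse et al., 2015).

Syed et al. (2024) analysed annealed SMC (ASMC) under an idealised mixing model and proposed the *global barrier* $\Lambda$ as the measure of a problem's inherent difficulty. In their phase diagram, ASMC with $T=\Lambda^{\alpha_T}$ steps and $R=\Lambda^{\alpha_R}$ evenly spaced resampling events needs exponentially many particles when $\alpha_T+\alpha_R<2$. This is a statement about the variance of one estimator. It leaves open whether feedback in the schedule, replica exchange or better post-processing could avoid the barrier while keeping the guarantee.

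Existing bounds do not decide this. Chatterjee and Diaconis (2018) treat the importance sampling average. Le Fay et al. (2026) and Patel et al. (2027) analyse particular samplers under imperfect mixing. Kolmogorov (2018) and Guo et al. (2026) bound the total number of samples for all algorithms, but their samples are promised to be exact. Under that promise sequential depth is no obstacle: Guo et al. attain the optimal worst-case count, over a wide range of parameters, in one parallel round.

Section 2 defines a class of particle methods containing AIS, ASMC and parallel tempering (PT), combined with any estimator. Section 3 proves a non-asymptotic converse for every method in the class that never overestimates $Z$ in expectation. Section 4 shows that the converse is sharp in the large barrier limit. The answer depends on the kernels for which the guarantee must hold:

| Guarantee required for | Threshold for $\log N$, exponential regime | Feasible region when $N=\Lambda^{\alpha_N}$ |
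|---|---|---|
| all invariant kernels | $\dfrac{\Lambda^2}{2TR}$ | $\alpha_T+\alpha_N>2$ and $\alpha_T+\alpha_R>2$ |
| all reversible kernels | $\dfrac{\Lambda^2}{2(T+\sqrt{TR})^2}$ (for $R\ge2$) | $\alpha_T+\alpha_N>2$ and $\alpha_T>1$ |

The first row says that ASMC is optimal, down to the constant in the exponent. The second says that reversibility removes the need for repeated resampling, but not the need for about $\Lambda$ sequential steps.

Section 5 gives the algorithms that attain the second row. One is a population form of linked importance sampling (Neal, 2005). The other uses independent annealing runs with no interaction.

## 2 Annealed particle methods

Let $\eta$ be a probability measure on a standard Borel space $\mathcal X$, and let $V:\mathcal X\to\mathbb R$ satisfy $\eta[e^V]<\infty$, where $\mu[f]=\int f\,d\mu$. The *geometric path* is
$$\gamma_\beta=e^{\beta V}\eta,\qquad Z_\beta=\gamma_\beta[1],\qquad \pi_\beta=\gamma_\beta/Z_\beta,\qquad\beta\in[0,1],$$
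with $\pi=\pi_1$ and $Z=Z_1$. The global barriers of ASMC and of PT (Syed et al., 2022) are
$$\Lambda=\int_0^1\lambda(\beta)\,d\beta,\quad \lambda(\beta)^2=\operatorname{Var}_{\pi_\beta}[V],\qquad \Lambda_{\rm PT}=\int_0^1\tfrac12\,\mathbb E|V(Y_\beta)-V(Y'_\beta)|\,d\beta,$$
where $Y_\beta,Y_\beta'$ are independent draws from $\pi_\beta$.

For each $\beta$, let $K_\beta$ be a $\pi_\beta$-invariant Markov kernel with time reversal $K_\beta^*$, so that $\pi_\beta(dx)K_\beta(x,dx')=\pi_\beta(dx')K^*_\beta(x',dx)$. For *reversible* kernels we take $K^*_\beta=K_\beta$. The kernels are *perfect* if $K_\beta(x,\cdot)=\pi_\beta$. All objects are jointly measurable in $\beta$.

An algorithm sees a state $x$ through an observation $o(x)$. The observation lies in a fixed space and determines $V(x)$ by a fixed rule. It may be $V(x)$ alone or much more. A *problem* is a tuple $(\mathcal X,\eta,o,K)$. We write $\mathcal P_{\rm inv}$ for the class of all problems and $\mathcal P_{\rm rev}$ for those with reversible kernels.

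### 2.1 Algorithms

**Definition 1.** Let $1\le R\le T$. An *$(N,T,R)$-method* has $N$ slots and runs for $T$ steps.

- At the first step, every slot receives a draw from $\eta$.
- At each later step, each slot keeps its state, receives a new draw from $\eta$, or replaces its state $x$ by a draw from $K_\beta(x,\cdot)$ for some $\beta$. The draws in a step are conditionally independent given the past.
- On at most $R-1$ occasions between steps, the method performs a *selection*: each slot is overwritten by a copy of any state generated so far.

All decisions, and the output $\hat Z\ge0$, are arbitrary functions of the past observations and of independent randomness.

**ASMC.** Given a schedule $0=\beta_0<\dots<\beta_L=1$, let $g_t=e^{(\beta_t-\beta_{t-1})V}$ and split the iterations into $R$ consecutive blocks. Iteration $t$ multiplies each particle's weight by $g_t(X_{t-1})$. If $t<L$ ends a block, the particles are resampled multinomially and their weights are reset to one. Each particle then moves by $K_{\beta_t}$. The output is the product over blocks of the average weight. The last move is not needed, so this is an $(N,L,R)$-method, and $R=1$ gives AIS. The *optimal schedule* has $\int_{\beta_{t-1}}^{\beta_t}\lambda=\Lambda/L$ for all $t$.

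**Other examples.** Adaptive tempering and waste-free SMC (Dau and Chopin, 2022) fit Definition 1. PT started from $\eta$ is an $(N,T,1)$-method, because swapping two states is equivalent to swapping their temperatures. Only the copying of states counts towards $R$. Exchanging observations is free.

### 2.2 Estimators

**Definition 2.** A method is *conservative* on a class of problems if $\mathbb E[\hat Z]\le Z$ for every problem in the class.

ASMC with a fixed schedule is unbiased on $\mathcal P_{\rm inv}$, hence conservative. A method that is conservative on $\mathcal P_{\rm inv}$ is also conservative on $\mathcal P_{\rm rev}$.

We ask how accurate a conservative method can be on one given problem. The method may be designed for that problem, and its designer may even know $Z$. Our lower bounds thus measure the cost of certifying the answer.

## 3 Analysis of particle methods with a finite budget

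### 3.1 Assumptions

We need a statistic that separates the reference from the target and that the kernels move diffusively.

**Assumption 1** (Diffusive coordinate). There are constants $\sigma,s,\theta_0>0$, a function $h$ with $\Gamma:=\pi[h]-\eta[h]>0$, and functions $\xi^\pm_\beta$ with
$$h(x')-h(x)=\xi^+_\beta(x,x')-\xi^-_\beta(x,x'),$$
such that for all $\theta\in[0,\theta_0]$ and all $\beta,x,x'$:

(a) $\eta[e^{\theta(h-\eta[h])}]\le e^{\theta^2\sigma^2/2}$ and $\pi[e^{-\theta(h-\pi[h])}]\le e^{\theta^2\sigma^2/2}$;

(b) $\int K_\beta(x,dy)\,e^{\theta\xi^+_\beta(x,y)}\le e^{\theta^2s^2/2}$ and $\int K^*_\beta(x',dy)\,e^{-\theta\xi^-_\beta(y,x')}\le e^{\theta^2s^2/2}$.

This splitting into forward and backward increments is in the spirit of Lyons and Zheng (1988) and of Peyre's (2008) proof of the Carne–Varopoulos bound.

**Perfect kernels.** Suppose that
$$\pi_\beta\big[e^{\theta(h-\pi_\beta[h])}\big]\le e^{\theta^2\sigma^2/2}\qquad\text{for all }\beta\in[0,1],\ |\theta|\le\theta_0. \tag{1}$$
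Then Assumption 1 holds with $s=\sigma$, $\xi^+_\beta=h(x')-\pi_\beta[h]$ and $\xi^-_\beta=h(x)-\pi_\beta[h]$.

**Autoregressive kernels.** Let $\pi_\beta=\mathcal N(\beta\Lambda,1)$ and $K_\beta(x,\cdot)=\mathcal N(\beta\Lambda+\varrho(x-\beta\Lambda),1-\varrho^2)$ with $|\varrho|<1$. Take $h(x)=x$ and
$$\xi^+_\beta(x,x')=\xi^-_\beta(x',x)=\frac{x'-\beta\Lambda-\varrho(x-\beta\Lambda)}{1+\varrho}.$$
Then $\Gamma=\Lambda$, $\sigma=1$ and $s^2=1/\tau$, where $\tau=(1+\varrho)/(1-\varrho)$ is the integrated autocorrelation time. The ratio $\Gamma^2/s^2=\Lambda^2\tau$ is the annealing complexity of Patel et al. (2027) for this example.

### 3.2 A non-asymptotic converse

**Theorem 1.** *Run an $(N,T,R)$-method on a problem satisfying Assumption 1. Let $\epsilon\in(0,1/2)$ and $v\ge\max\{2\sigma^2+Ts^2,\ \Gamma/\theta_0\}$, and define*
$$B=R\log(8N)+\log(T/\epsilon^2),\qquad \Delta=\left(\frac{\Gamma}{\sqrt{2v}}-\sqrt B\right)_+^2 .$$

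*(a) If the method is conservative on $\mathcal P_{\rm inv}$, then*
$$\mathbb P\left[\log\frac{\hat Z}{Z}\ge-\Delta+\log\frac2\epsilon\right]\le2\epsilon .$$

*(b) If the kernels are reversible and the method is conservative on $\mathcal P_{\rm rev}$, then*
$$\mathbb P\left[\log\frac{\hat Z}{Z}\ge-\Delta+T\log\frac{2NT}{\epsilon}+\log\frac2\epsilon\right]\le3\epsilon .$$

The proof attaches an unobserved label $u\in(0,1]$ to each state. The label is updated so that the kernels remain invariant, and it shrinks whenever $h$ increases by more than the forward noise $\xi^+$ explains. Choosing temperatures cannot bias that noise. Selection can, but by at most $\sqrt{2vB}$ along any lineage. Particles that reach the bulk of the target therefore have tiny labels. Deleting the unreachable labels gives a problem that looks the same to the method but has a much smaller normalising constant.

Deleting unseen mass is also how McAllester and Stratos (2020) limit high-confidence lower bounds from independent samples. The difficulty here is to delete it while keeping every $K_\beta$ invariant or reversible. The label resembles the work-storage coordinate used in thermodynamics (Alhambra et al., 2016). For $R=1$, the form of $\Delta$ matches the random energy model description of the AIS average (Palassini and Ritort, 2011).

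### 3.3 Arbitrary geometric paths

We also need a bound on total work. It follows from a standard two-point argument of the kind used by Kolmogorov (2018) and Guo et al. (2026).

**Proposition 1.** *Suppose that the kernels are perfect, (1) holds with $\Gamma>0$, and the method is conservative on $\mathcal P_{\rm rev}$. If $v\ge\max\{(NT+1)\sigma^2,\Gamma/\theta_0\}$, then $\mathbb P[\hat Z\ge\epsilon Z]^2\le\epsilon^{-1}e^{-\Gamma^2/(4v)}$ for all $\epsilon>0$.*

Every geometric path carries a statistic satisfying (1) (Lemma 2). This gives a result with no regularity conditions.

**Corollary 1.** *There is a universal $c>0$ with the following property. Suppose that an $(N,T,R)$-method has $\mathbb P[\hat Z\ge Z/2]\ge1/2$ on some problem with perfect kernels. If the method is conservative on $\mathcal P_{\rm rev}$, then*
$$NT\ge c\,\Lambda_{\rm PT}^2\qquad\text{and}\qquad T\log(2NT)\ge c\,\Lambda_{\rm PT}.$$
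*If it is conservative on $\mathcal P_{\rm inv}$, then also $TR\log^2(2NT)\ge c\,\Lambda_{\rm PT}^2$.*

## 4 The large barrier limit for particle methods

We now use the high-dimensional scaling of Syed et al. (2024, Section 5.4).

**Assumption 2** (Product target). The reference is a product of $d$ copies of $\eta_1$, $V(x)=\sum_{i\le d}V_1(x_i)$, and the kernels are perfect. The function $V_1$ is not $\eta_1$-almost surely constant, and $A(\beta)=\log\eta_1[e^{\beta V_1}]$ is finite on a neighbourhood of $[0,1]$.

Then $\Lambda=\sqrt d\int_0^1\sqrt{A''}$. We let $d\to\infty$, with $N,T,R$ depending on $d$. A sequence of methods *succeeds* if $\hat Z/Z\to1$ in probability and *collapses* if $\hat Z/Z\to0$ in probability.

### 4.1 Exact particle requirements

**Theorem 2.** *Suppose that Assumption 2 holds, $T\to\infty$, and $R$ divides $T$. Define*
$$n_{\rm inv}=\frac{\Lambda^2}{2TR},\qquad n_{\rm rev}=\frac{\Lambda^2}{2(T+\sqrt{TR})^2}.$$
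*Let $\star\in\{{\rm inv},{\rm rev}\}$, with $R\ge2$ if $\star={\rm rev}$. Suppose that $n_\star/\log T\to\infty$, and fix $c\in(0,1)$.*

*(a) If $\log N\le(1-c)n_\star$, every sequence of $(N,T,R)$-methods that are conservative on $\mathcal P_\star$ collapses.*

*(b) If $\log N\ge(1+c)n_\star$, some sequence of $(N,T,R)$-methods that are unbiased on $\mathcal P_\star$ has $\mathbb E|\hat Z/Z-1|\to0$. One may use ASMC when $\star={\rm inv}$ and Algorithm 1 when $\star={\rm rev}$, both with the optimal schedule.*

Without reversibility, no adaptation or post-processing improves on the exponent of ASMC. With reversibility, the exponent falls by a factor of four when $R=T$ and by a factor of order $T$ when $R=2$.

### 4.2 Particle stability analysis

**Corollary 2.** *Under Assumption 2, let $T=\Lambda^{\alpha_T+o(1)}$, $N=\Lambda^{\alpha_N+o(1)}$ and $R=\Lambda^{\alpha_R+o(1)}$, with $\alpha_T,\alpha_N>0$.*

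*(a) If $\alpha_T+\alpha_N>2$ and $\alpha_T+\alpha_R>2$, then ASMC succeeds. If either inequality is strictly reversed, all methods conservative on $\mathcal P_{\rm inv}$ collapse.*

*(b) If $\alpha_T+\alpha_N>2$ and $\alpha_T>1$, then Algorithm 2 succeeds with no selection. If either inequality is strictly reversed, all methods conservative on $\mathcal P_{\rm rev}$ collapse.*

The unstable regime of Syed et al. (2024) therefore splits into two parts.

**Depth-limited regime ($\alpha_T<1$).** No conservative method succeeds with polynomially many particles. This includes schemes that parallelise over the annealing path, once the steps used to initialise them are counted.

**Selection-limited regime ($\alpha_T>1$ and $\alpha_T+\alpha_R<2$).** Given enough total work, a guarantee can be kept for reversible kernels but not for all invariant kernels. In particular, with polynomially many chains and $\alpha_T<2$, no estimator computed from PT both succeeds and is conservative on $\mathcal P_{\rm inv}$. The duality between PT and ASMC in Syed et al. (2024, Section 6.3) does not extend to their guarantees.

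## 5 Methods

### 5.1 Linked ASMC

The first method splits each annealing increment at a geometric bridge. Resampling handles the first part of the increment, and copies of a single lineage handle the second.

**Algorithm 1** (parameters $a\in[0,1]$ and $m\ge2$).

1. Run ASMC, including its last move, with $g_t^a$ in place of $g_t$. Call its output $\hat Z_a$.
2. Draw one final particle in proportion to its weight, and let $X_0,\dots,X_L$ be its lineage.
3. For $t=1,\dots,L$, set $Y_t^1=X_{t-1}$ and draw $Y_t^2,\dots,Y_t^m$ independently from $K_{\beta_t}(X_t,\cdot)$.
4. Return $\displaystyle\hat Z=\hat Z_a\prod_{t=1}^L\Big(\frac1m\sum_{j=1}^m g_t(Y_t^j)^{a-1}\Big)^{-1}$.

If step 1 uses $N$ particles and $R'$ blocks, and $L(m-1)\le N$, this is an $(N,L+2,R'+1)$-method. Using a shared state to remove the bias of bridge sampling is Neal's (2005) idea. The exchangeable construction in step 3 is due to Besag and Clifford (1989). We claim as new only this arrangement of them and its optimality.

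**Proposition 2.** *Algorithm 1 is unbiased on $\mathcal P_{\rm rev}$.*

### 5.2 Annealing without interaction

For reversible kernels, the locally optimal backward kernel of Del Moral et al. (2006) gives the incremental weight $1/K_{\beta_t}(1/g_t)$. This weight is constant under perfect mixing, but it is intractable. The next algorithm replaces it by an observable surrogate and combines the runs by a geometric mean. Its product form is reminiscent of the betting constructions of Waudby-Smith and Ramdas (2024).

**Algorithm 2** (parameters $N\ge4$ and $k\ge1$). A *run* is a chain with $X_0\sim\eta$ and $X_t\sim K_{\beta_t}^{2k}(X_{t-1},\cdot)$ for $t=1,\dots,L$.

1. From $N$ independent pilot runs $\tilde X^n$, compute $c_t=N^{-1}\sum_n g_t(\tilde X^n_{t-1})$. Set $r_t=\min\{c_t/g_t,\,N/2\}$.
2. From $N$ further independent runs $X^n$, return
$$\hat Z=\prod_{n=1}^N\prod_{t=1}^L\Big\{(g_tr_t)(X^n_{t-1})\Big\}^{1/N}\left\{\frac{N-r_t(X^n_t)}{N-1}\right\}^{1-1/N}.$$

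This is a $(2N,2kL+1,1)$-method. Executed serially, it stores one state and $O(L)$ numbers.

**Theorem 3.** *(a) Algorithm 2 is conservative on $\mathcal P_{\rm rev}$.*

*(b) Let $\chi_t$ be the larger of the two $\chi^2$-divergences between $\pi_{\beta_{t-1}}$ and $\pi_{\beta_t}$, and let $\zeta=\max_t\sup_x\|K^{2k}_{\beta_t}(x,\cdot)-\pi_{\beta_t}\|_{\rm TV}$. There is a universal $C$ such that, for all $\epsilon\in(0,1)$,*
$$\mathbb P\left[\Big|\log\frac{\hat Z}{Z}\Big|>\epsilon\right]\le\frac{C}{N\epsilon^2}\sum_{t=1}^L\chi_t+2NL\zeta .$$

Under Assumption 2, the optimal schedule with $L\asymp\Lambda$ has $\sum_t\chi_t\asymp\Lambda$. Hence order $\Lambda/\epsilon^2$ independent runs, each of length of order $\Lambda$, suffice. These are the orders that ASMC attains by resampling at every step.

### 5.3 Scope

The converses concern black-box access. They do not apply to algorithms that construct states themselves or exploit explicit transition densities, such as learned flows. Theorem 1 allows imperfect kernels, but we prove matching constants only under Assumption 2. We do not determine the exact reversible threshold when $R=1$.

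## References

Alhambra, Á. M., Masanes, L., Oppenheim, J. and Perry, C. (2016) Fluctuating work: from quantum thermodynamical identities to a second law equality. *Phys. Rev. X*, **6**, 041017.

Besag, J. and Clifford, P. (1989) Generalized Monte Carlo significance tests. *Biometrika*, **76**, 633–642.

Chatterjee, S. and Diaconis, P. (2018) The sample size required in importance sampling. *Ann. Appl. Probab.*, **28**, 1099–1135.

Dau, H.-D. and Chopin, N. (2022) Waste-free sequential Monte Carlo. *J. R. Statist. Soc.* B, **84**, 114–148.

Del Moral, P. (2004) *Feynman–Kac Formulae*. Springer.

Del Moral, P., Doucet, A. and Jasra, A. (2006) Sequential Monte Carlo samplers. *J. R. Statist. Soc.* B, **68**, 411–436.

Grosse, R. B., Ghahramani, Z. and Adams, R. P. (2015) Sandwiching the marginal likelihood using bidirectional Monte Carlo. arXiv:1511.02543.

Guo, H., Liu, H., Yang, X., Yin, Y. and Zhang, Y. (2026) Optimal simulated annealing for partition function estimation. arXiv:2609.20337.

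Jarzynski, C. (1997) Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.*, **78**, 2690–2693.

Kolmogorov, V. (2018) A faster approximation algorithm for the Gibbs partition function. In *Conference on Learning Theory*.

Le Fay, Y., Chopin, N. and Vihola, M. (2026) On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

Lyons, T. J. and Zheng, W. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, **157–158**, 249–271.

McAllester, D. and Stratos, K. (2020) Formal limitations on the measurement of mutual information. In *AISTATS*.

Neal, R. M. (2001) Annealed importance sampling. *Statist. Comput.*, **11**, 125–139.

Neal, R. M. (2005) Estimating ratios of normalizing constants using linked importance sampling. arXiv:math/0511216.

Palassini, M. and Ritort, F. (2011) Improving free-energy estimates from unidirectional work measurements: theory and experiment. *Phys. Rev. Lett.*, **107**, 060601.

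Patel, A. R., Campbell, T. and Bouchard-Côté, A. (2027) Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

Peyre, R. (2008) A probabilistic approach to Carne's bound. *Potential Anal.*, **29**, 17–36.

Syed, S., Bouchard-Côté, A., Chern, K. and Doucet, A. (2024) Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.

Syed, S., Bouchard-Côté, A., Deligiannidis, G. and Doucet, A. (2022) Non-reversible parallel tempering: a scalable highly parallel MCMC scheme. *J. R. Statist. Soc.* B, **84**, 321–350.

Vershynin, R. (2018) *High-Dimensional Probability*. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, **36**, 299–303.

Waudby-Smith, I. and Ramdas, A. (2024) Estimating means of bounded random variables by betting. *J. R. Statist. Soc.* B, **86**, 1–27.

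## A Supplement for Section 3

### A.1 What selection can achieve

Every generated state has a *lineage* $x_0,\dots,x_k$ with $k<T$. Here $x_0$ is a reference draw, and $x_i$ was drawn from $K_{\beta_i}(x_{i-1},\cdot)$ for some $\beta_i$ chosen by the method.

**Lemma 1.** *Attach a number $M>0$ to each generated state. Suppose that, given the past, $M$ has mean at most $1/T$ for a reference draw and at most the parent's value for a kernel move. Then, with probability at least $1-\epsilon$, every state has $M\le(8N)^R/\epsilon^2$.*

*Proof.* The selections occur at stopping times and cut the run into $R$ epochs, some possibly empty. Let $m_0=1$, and let $m_r$ be the maximum of $1$ and all values generated by the end of epoch $r$.

Within epoch $r$, consider $N(T-t)/T$ plus the sum of the values held in the slots after step $t$. This is a non-negative supermartingale, since each slot's value rises by at most $1/T$ in mean at each step. It starts at no more than $2Nm_{r-1}$. By the maximal inequality, $m_r/m_{r-1}$ exceeds $y\ge1$ with conditional probability at most $2N/y$. Hence the conditional mean of $\sqrt{m_r/m_{r-1}}$ is at most
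$$\int_0^\infty\min\{1,2N/z^2\}\,dz=\sqrt{8N}.$$
Therefore $\mathbb E\sqrt{m_R}\le(8N)^{R/2}$, and Markov's inequality finishes the proof. ∎

### A.2 Proof of Theorem 1

If $\Delta=0$, both claims follow from Markov's inequality. Assume $\Delta>0$ and normalise $\eta[h]=0$. Then
$$\alpha=\sqrt{2vB}/v\qquad\text{and}\qquad\theta=(\Gamma-\sqrt{2vB})/v$$
both lie in $(0,\theta_0]$.

**Step 1: A bound along all lineages.** For a lineage $x_{0:k}$, let $S=h(x_0)+\sum_{i\le k}\xi^+_{\beta_i}(x_{i-1},x_i)$. By Assumption 1, Lemma 1 applies to
$$M=T^{-1}\exp\{\alpha S-\alpha^2(\sigma^2+ks^2)/2\}.$$
So on an event $G$ of probability at least $1-\epsilon$, every lineage has $S\le B/\alpha+\alpha v/2=\sqrt{2vB}$.

Define
$$\ell_\beta(x,x')=e^{-\theta\xi^-_\beta(x,x')-\theta^2s^2/2},\qquad f(x)=e^{\theta\sqrt{2vB}+T\theta^2s^2/2-\theta h(x)}.$$
Since $\sum_i\xi^-_{\beta_i}(x_{i-1},x_i)=S-h(x_k)$, on $G$ every lineage satisfies
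$$\prod_{i=1}^k\ell_{\beta_i}(x_{i-1},x_i)^{-1}\le f(x_k). \tag{2}$$
Assumption 1 also gives
$$\int K^*_\beta(x',dx)\,\ell_\beta(x,x')\le1,\qquad \pi[f]\le e^{-\theta(\Gamma-\sqrt{2vB})+\theta^2v/2}=e^{-\Delta}. \tag{3}$$
Applying (2) with $k=0$ to the first reference draw shows that $\eta(f\ge1)\ge1-\epsilon\ge1/2$.

**Step 2: The truncated problem.** For a constant $\kappa\ge1$, let
$$\mathcal X'=\{(x,u):0<u\le\min\{1,\kappa f(x)\}\}.$$
Let $\eta'$ be the normalised restriction of $\eta\otimes{\rm Leb}$ to $\mathcal X'$, and set $o'(x,u)=o(x)$. The annealing distributions $\pi'_\beta$ are then the normalised restrictions of $\pi_\beta\otimes{\rm Leb}$, and
$$Z'=Z\,\frac{\pi[\min\{1,\kappa f\}]}{\eta[\min\{1,\kappa f\}]}\le2\kappa e^{-\Delta}Z. \tag{4}$$
It remains to construct kernels on $\mathcal X'$. We write $\mathbb P'$ for the law of a run on the resulting problem.

**Step 3: Invariant kernels.** Take $\kappa=1$. For $u'\in(0,1]$, let
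$$q_\beta(x',u')=\int K_\beta^*(x',dx)\,\ell_\beta(x,x')\,\mathbf 1\{u'\ell_\beta(x,x')\le1\}.$$
By (3), $q_\beta\le1$. Define a kernel $\bar K_\beta$ on $\mathcal X\times(0,1]$ as follows. From $(x,u)$, draw $x'\sim K_\beta(x,\cdot)$ and set $u'=u/\ell_\beta(x,x')$ if this is at most one. Otherwise draw $u'$ from the density proportional to $1-q_\beta(x',\cdot)$, or uniformly if that function integrates to zero. In all cases $u'\le u/\ell_\beta(x,x')$.

This kernel leaves $\pi_\beta\otimes{\rm Leb}$ invariant. Indeed, start from that law and condition on $x'$. Then $x\sim K^*_\beta(x',\cdot)$, and $u$ is an independent uniform variable. The first branch contributes the density $q_\beta(x',\cdot)$ to the law of $u'$. The second branch carries the remaining mass and so contributes $1-q_\beta(x',\cdot)$.

Let $J_\beta$ be the sub-Markov restriction of $\bar K_\beta$ to $\mathcal X'$, so that $\pi'_\beta J_\beta\le\pi'_\beta$. Let $\mu_\beta$ be the normalisation of $\pi'_\beta-\pi'_\beta J_\beta$, or $\pi'_\beta$ if this measure vanishes. Then
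$$K'_\beta(z,\cdot)=J_\beta(z,\cdot)+\{1-J_\beta(z,\mathcal X')\}\,\mu_\beta$$
is a $\pi'_\beta$-invariant Markov kernel.

Now run the method with reference $\eta\otimes{\rm Leb}$ on $\mathcal X\times(0,1]$ and kernels $\bar K_\beta$. The first coordinates evolve exactly as in the original problem. On $G$, all states lie in $\mathcal X'$ by (2). Within $\mathcal X'$ we have $\eta'\ge\eta\otimes{\rm Leb}$ and $K'_\beta\ge\bar K_\beta$. Hence $\mathbb P[E\cap G]\le\mathbb P'[E]$ for every event $E$ determined by the observations and the method's randomness. Since the method is conservative on the truncated problem,
$$\mathbb P[\hat Z\ge Z'/\epsilon]\le\mathbb P'[\hat Z\ge Z'/\epsilon]+\epsilon\le2\epsilon .$$
Together with (4), this proves (a).

**Step 4: Reversible kernels.** Take $\delta=\epsilon/(2NT)$ and $\kappa=\delta^{-T}$, and let
$$\omega_\beta(x,x')=\max\{1,\ \delta\,\ell_\beta(x',x)\}.$$
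Define a kernel $J_\beta$ on $\mathcal X\times(0,\infty)$ that moves $(x,u)$ to
$$\left(x',\ u\,\frac{\omega_\beta(x,x')}{\omega_\beta(x',x)}\right)\qquad\text{with mass}\qquad\frac{\omega_\beta(x,x')}{1+\delta}\,K_\beta(x,dx').$$
By (3) and $K^*_\beta=K_\beta$, its total mass is at most one.

Substitute $w=u\,\omega_\beta(x,x')$. The joint measure of a point from $\pi_\beta\otimes{\rm Leb}$ and its successor is then the image of $(1+\delta)^{-1}\pi_\beta(dx)K_\beta(x,dx')\,dw$ under
$$(x,x',w)\mapsto\Big(\big(x,\,w/\omega_\beta(x,x')\big),\ \big(x',\,w/\omega_\beta(x',x)\big)\Big).$$
This measure is symmetric. Restrict $J_\beta$ to $\mathcal X'$ and put the missing mass on the diagonal. The result is a $\pi'_\beta$-reversible Markov kernel $K'_\beta$.

Run the method on the original problem. Give each reference draw an independent uniform label, and update labels along each move by
$$u'=u/\omega_\beta(x',x)=u\min\{1,\ 1/(\delta\ell_\beta(x,x'))\}.$$
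On $G$, all labelled states lie in $\mathcal X'$, by (2) and the choice of $\kappa$.

Call a move *bad* if $\omega_\beta(x,x')>1$, or if an independent coin with probability $\delta/(1+\delta)$ lands heads. By (3) and Markov's inequality, each move is bad with conditional probability at most $2\delta$. So some move is bad with probability at most $2\delta NT=\epsilon$. The sub-Markov kernel of moves that are not bad and that stay in $\mathcal X'$ is dominated by $K'_\beta$. As in Step 3, it follows that $\mathbb P[E]\le\mathbb P'[E]+2\epsilon$. Taking $E=\{\hat Z\ge Z'/\epsilon\}$ and using (4) proves (b). ∎

### A.3 Proof of Proposition 1

Let $\theta=\Gamma/(2v)$ and $g=e^{-\theta h}$. Consider the problem with reference proportional to $g\eta$ and perfect kernels. By (1) and Jensen's inequality,
$$Z'/Z=\pi[g]/\eta[g]\le e^{-\theta\Gamma+\theta^2\sigma^2/2}.$$
The likelihood ratio $d\mathbb P/d\mathbb P'$ is a product of at most $NT$ factors $\pi_\beta[g]/g(x)$. Under $\mathbb P$, each has conditional mean $\pi_\beta[g]\,\pi_\beta[1/g]\le e^{\theta^2\sigma^2}$. By the Cauchy–Schwarz and Markov inequalities,
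$$\mathbb P[\hat Z\ge\epsilon Z]^2\le\mathbb P'[\hat Z\ge\epsilon Z]\;\mathbb E\Big[\frac{d\mathbb P}{d\mathbb P'}\Big]\le\epsilon^{-1}e^{-\theta\Gamma+\theta^2v}=\epsilon^{-1}e^{-\Gamma^2/(4v)}.\qquad∎$$

### A.4 Proof of Corollary 1

We use a standard fact (Vershynin, 2018, Section 2.7). If $\mathbb P[|X|>y]\le Ce^{-cy}$ for all $y\ge0$, then
$$\log\mathbb E\,e^{\theta(X-\mathbb EX)}\le C'\theta^2\qquad\text{for }|\theta|\le c', \tag{5}$$
where $c',C'>0$ depend only on $c$ and $C$.

**Lemma 2.** *There is a universal $c>0$ such that every geometric path has a function $h$ satisfying (1) with $\sigma=\theta_0=1$ and $\Gamma\ge c(\Lambda_{\rm PT}-2)$.*

*Proof.* The map $\beta\mapsto\pi_\beta$ is uniformly continuous in total variation. Let $b_0=0$, and let $b_j$ be the first $\beta>b_{j-1}$ with $\|\pi_\beta-\pi_{b_{j-1}}\|_{\rm TV}=1/2$. This defines finitely many points $b_1,\dots,b_J$. Set $b_{J+1}=1$.

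For $j\le J$, the set where $\pi_{b_j}$ has larger density than $\pi_{b_{j-1}}$ is $E_j=\{V>y_j\}$. Here $y_j$ is the slope of the chord of $\log Z_\beta$ over $[b_{j-1},b_j]$, so $y_j$ is non-decreasing in $j$. Let $h_0=\sum_{j\le J}\mathbf 1_{E_j}$. Each $\pi_\beta(E_j)$ is non-decreasing in $\beta$ and rises by $1/2$ over $[b_{j-1},b_j]$. Hence $\pi[h_0]-\eta[h_0]\ge J/2$.

The same rise gives $\pi_{b_{i-1}}(E_i)\le\frac12\pi_{b_i}(E_i)$ and $\pi_{b_i}(E_i^c)\le\frac12\pi_{b_{i-1}}(E_i^c)$. Because the likelihood ratio is monotone in $V$, it follows that
$$\pi_{b_{i-1}}(E_j)\le\tfrac12\pi_{b_i}(E_j)\quad(j\ge i),\qquad \pi_{b_i}(E_j^c)\le\tfrac12\pi_{b_{i-1}}(E_j^c)\quad(j\le i).$$
Iterating gives $\pi_\beta(|h_0-i|\ge k)\le3\cdot2^{-k}$ for $\beta\in[b_i,b_{i+1}]$ and integers $k\ge1$. By (5), $h=h_0/C$ satisfies (1) with $\sigma=\theta_0=1$ for a universal $C$.

It remains to show that $\Lambda_{\rm PT}\le2(J+1)$. Fix a non-degenerate interval $[b,b']=[b_i,b_{i+1}]$, and add a constant to $V$ so that $Z_b=Z_{b'}=z$. On this interval, $Z_\beta\ge\eta[\min\{e^{bV},e^{b'V}\}]\ge z/2$. The interval therefore contributes to $\Lambda_{\rm PT}$ at most
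$$\int_b^{b'}\pi_\beta[|V|]\,d\beta\le\frac2z\,\eta\big[|e^{b'V}-e^{bV}|\big]=4\|\pi_{b'}-\pi_b\|_{\rm TV}\le2.\qquad∎$$

Corollary 1 is trivial for small $c$ when $\Lambda_{\rm PT}<4$. Otherwise Lemma 2 gives $\Gamma\ge c\Lambda_{\rm PT}$. Below, $C$ denotes universal constants.

Proposition 1 with $\epsilon=1/2$ gives $\Gamma^2\le C\max\{NT,\Gamma\}$, which implies the first inequality. Next apply Theorem 1 with $\epsilon=1/8$ and $v=\max\{T+2,\Gamma\}$, noting that $\Gamma^2/(2v)\le2\Delta+2B$. Part (b) forces
$$\Gamma^2\le C\max\{T,\Gamma\}\,T\log(2NT),$$
so $\Gamma\le CT\log(2NT)$. If the method is conservative on $\mathcal P_{\rm inv}$, part (a) and the previous bound force
$$\Gamma^2\le C\max\{T,\Gamma\}\,R\log(2NT)\le CTR\log^2(2NT).\qquad∎$$

## B Supplement for Section 4

### B.1 The barrier as a coordinate

**Lemma 3.** *Under Assumption 2, for every $\sigma>1$ and all large $d$ there is a function $h$ satisfying (1) with $\theta_0=c_\sigma\sqrt d$ and $\Gamma=\Lambda+o(1)$, where $c_\sigma>0$ does not depend on $d$.*

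*Proof.* Define $H$ by $H(A'(\beta))=\int_0^\beta\sqrt{A''}$ for $\beta\in[0,1]$, and extend it affinely with a continuous derivative. Then $H'(A'(\beta))=A''(\beta)^{-1/2}$, and $H'$ is bounded and Lipschitz. Let $h=\sqrt d\,H(V/d)$. With $Y=(V-dA'(\beta))/\sqrt{dA''(\beta)}$, we have
$$h=\int_0^\beta\lambda+Y+e,\qquad\sqrt d\,|e|\le C\min\{Y^2,\sqrt d\,|Y|\}.$$
Constants here do not depend on $\beta$ or $d$.

Fix $p\in(1,\sigma)$. Taylor's theorem gives $\log\pi_\beta[e^{\theta Y}]\le p\theta^2/2$ for $|\theta|\le c\sqrt d$. By Chernoff's bound,
$$\pi_\beta(|Y|>y)\le2\exp(-c\min\{y^2,y\sqrt d\}).$$
So $\sqrt d\,e$ has a uniform exponential tail. In particular $\pi_\beta[e]=O(d^{-1/2})$, which gives $\Gamma=\Lambda+o(1)$.

Finally, apply (5) to $\sqrt d\,e$ and use Hölder's inequality with exponents $p$ and $p/(p-1)$. For $|\theta|\le c_\sigma\sqrt d$,
$$\log\pi_\beta\big[\exp\{\theta(h-\pi_\beta[h])\}\big]\le\{p^2+O(1/d)\}\,\theta^2/2.\qquad∎$$

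### B.2 Proof of Theorem 2

Write $n=n_\star$, and note that $n\to\infty$.

**Part (a).** Fix $\epsilon$, and choose $\sigma>1$ with $\sigma^{-2}>1-c$. In Lemma 3, $\Gamma/\theta_0$ is bounded, so Theorem 1 applies with $v=(T+2)\sigma^2$ for large $d$. We have
$$B\le(1-c+o(1))Rn,\qquad \frac{\Gamma}{\sqrt{2v}}=\frac{1+o(1)}{\sigma}\,\frac{\Lambda}{\sqrt{2T}}.$$

If $\star={\rm inv}$, then $\Lambda/\sqrt{2T}=\sqrt{Rn}$, so $\Delta\to\infty$.

If $\star={\rm rev}$, then $\Lambda/\sqrt{2T}=\sqrt{Tn}+\sqrt{Rn}$, so $\Delta\ge(\sigma^{-2}-o(1))Tn$. Since $T\log(2NT/\epsilon)\le(1-c+o(1))Tn$, we get $\Delta-T\log(2NT/\epsilon)\to\infty$.

As $\epsilon$ is arbitrary, Theorem 1 gives collapse in both cases.

**Part (b).** Use the optimal schedule with the following parameters.

- If $\star={\rm inv}$, use ASMC with $L=T$ and $R$ equal blocks, and set $a=1$.
- If $\star={\rm rev}$ and $R\ge\sqrt T$, use Algorithm 1 with $R-2$ blocks of length $T/R$ and $a=\sqrt{TR}/(T+\sqrt{TR})$.
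- If $\star={\rm rev}$ and $R<\sqrt T$, use Algorithm 1 with one block, $L=T-2$ and $a=0$.

In Algorithm 1, take $m=\lfloor N/L\rfloor+1$. Each choice respects the budget and has $L\sim T$. Also $\log T=o(\log N)$, so $\log(m-1)\sim\log N$ and $L/m\to0$.

Let $\beta,\beta'\in[\beta_{t-1},\beta_t]$ satisfy $|\beta'-\beta|=b(\beta_t-\beta_{t-1})$, and let $p\in(1,2]$. The mesh of the schedule is $O(1/L)$, so Taylor's theorem gives, uniformly in $t$ and $b$,
$$\log\pi_\beta\Big[\Big(\frac{d\pi_{\beta'}}{d\pi_\beta}\Big)^p\Big]=d\big\{A(\beta+p(\beta'-\beta))-pA(\beta')+(p-1)A(\beta)\big\}=\frac{p(p-1)b^2\Lambda^2}{2L^2}(1+o(1)). \tag{6}$$

Let $\nu_t=\pi_{(1-a)\beta_{t-1}+a\beta_t}$ be the bridge distribution. Two kinds of mean-one weights occur:

- A *forward* weight is the product over a block of $(d\nu_t/d\pi_{\beta_{t-1}})(X_{t-1})$, with independent $X_{t-1}\sim\pi_{\beta_{t-1}}$.
- A *backward* weight is $r_t(Y)$, where $r_t=d\nu_t/d\pi_{\beta_t}$ and $Y\sim\pi_{\beta_t}$.

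Our choices make both $a^2\Lambda^2/(2TR)$ and $(1-a)^2\Lambda^2/(2T^2)$ at most $(1+o(1))n$. By (6), a weight $W$ of either kind has $\log\mathbb E[W^p]\le(1+o(1))p(p-1)n$. Take $p=1+c/2$. Then for some $c'>0$, all large $d$ and each sample size $j\in\{m-1,N\}$,
$$j^{1-p}\,\mathbb E[W^p]\le N^{-2c'}. \tag{7}$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iX_i|^p\le2\sum_i\mathbb E|X_i|^p$ for independent centred variables. With (7), it shows that an average $\bar W$ of $j$ independent weights satisfies $\mathbb E|\bar W-1|\le4N^{-c'}$.

With perfect kernels, $U=\hat Z_a/\mathbb E[\hat Z_a]$ is a product of at most $T$ independent averages of forward weights. Hence $\mathbb E|U-1|\le4TN^{-c'}\to0$. This settles the case $\star={\rm inv}$, where $U=\hat Z/Z$.

For Algorithm 1, $\hat Z/Z=U/\prod_t\bar r_t$, where $\bar r_t=m^{-1}\sum_jr_t(Y^j_t)$. For each $t$, the terms with $j\ge2$ are independent backward weights. It remains to control the term $j=1$. By (8) below, $X_{t-1}$ has law $\nu_t$ under the probability measure $U\,d\mathbb P$. Under that measure, by (7),
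$$\mathbb E\big[\min\{1,r_t(X_{t-1})/m\}\big]\le m^{1-p}\nu_t[r_t^{p-1}]=m^{1-p}\pi_{\beta_t}[r_t^p]\le N^{-2c'}.$$
Thus $\sum_tr_t(X_{t-1})/m\to0$ in probability under $U\,d\mathbb P$. The same holds under $\mathbb P$, because $\mathbb E|U-1|\to0$.

It follows that $\sum_t|\bar r_t-1|\to0$ and $\hat Z/Z\to1$ in probability. Since $\hat Z/Z$ is non-negative with mean one by Proposition 2, the convergence also holds in $L^1$. ∎

### B.3 Proof of Corollary 2

For the negative statements, use Lemma 3. If $\alpha_T+\alpha_N<2$, Proposition 1 gives collapse. In Theorem 1 we have
$$\Gamma^2/v=\Lambda^{2-\alpha_T+o(1)},\qquad B=\Lambda^{\alpha_R+o(1)},\qquad T\log(2NT/\epsilon)=\Lambda^{\alpha_T+o(1)}.$$
So part (a) gives collapse when $\alpha_T+\alpha_R<2$. Since $\alpha_R\le\alpha_T$, part (b) gives collapse when $\alpha_T<1$.

For the positive statements, use the optimal schedule and (6) with $p=2$. In (a), run ASMC with at most $R$ blocks, each of length at most $\lceil T/R\rceil$. Each normalised block weight has variance $O(\Lambda^2/(TR))=o(1)$. By independence,
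$$\operatorname{Var}[\hat Z/Z]\le\exp\{O(\Lambda^2/(NT))\}-1\to0.$$
In (b), run Algorithm 2 with $k=1$, $L=\lfloor(T-1)/2\rfloor$ and two groups of $\lfloor N/2\rfloor$ runs. Then $\zeta=0$ and $\sum_t\chi_t=O(\Lambda^2/T)=o(N)$, so Theorem 3 applies. ∎

## C Supplement for Section 5

### C.1 Proof of Proposition 2

We use the unbiasedness of the unnormalised particle measure (Del Moral, 2004, Proposition 7.4.1), applied on path space. It states that for every $\varphi\ge0$,
$$\mathbb E[\hat Z_a\,\varphi(X_{0:L})]=\int\varphi(x_{0:L})\,\eta(dx_0)\prod_{t=1}^Lg_t(x_{t-1})^aK_{\beta_t}(x_{t-1},dx_t). \tag{8}$$
Reversibility gives
$$\eta(dx_0)\prod_tg_t(x_{t-1})K_{\beta_t}(x_{t-1},dx_t)=Z\,\mathbb Q(dx_{0:L}),\qquad \mathbb Q(dx_{0:L})=\pi(dx_L)\prod_tK_{\beta_t}(x_t,dx_{t-1}).$$
Extend $\mathbb Q$ by the draws in step 3 of the algorithm. Then
$$\mathbb E[\hat Z]=Z\,\mathbb E_{\mathbb Q}\left[\prod_{t=1}^L\frac{g_t(Y^1_t)^{a-1}}{m^{-1}\sum_jg_t(Y^j_t)^{a-1}}\right].$$
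Under $\mathbb Q$, given $X_{t:L}$ and the draws at later levels, $Y^1_t,\dots,Y^m_t$ are independent with the common law $K_{\beta_t}(X_t,\cdot)$. By symmetry, the $t$-th factor has conditional mean one. Integrating out the factors in the order $t=1,\dots,L$ proves the claim. ∎

### C.2 Proof of Theorem 3

**Part (a).** Condition on the pilot runs. Fix $t$ and write $P=K^k_{\beta_t}$, $r=r_t$ and $\phi=\{(N-r)/(N-1)\}^{1-1/N}$. For $f\ge0$, define
$$Q_tf=(g_tr)^{1/N}\,PP(\phi f).$$
Jensen's inequality, the reversibility of $P$ and Hölder's inequality give, in turn,
$$\begin{aligned}
\gamma_{\beta_{t-1}}\big[(Q_tf)^N\big]&\le\gamma_{\beta_t}\big[r\,P\{(P(\phi f))^N\}\big]\\
&=\gamma_{\beta_t}\big[(Pr)\,(P(\phi f))^N\big]\\
&\le\gamma_{\beta_t}\Big[(Pr)\Big(\frac{N-Pr}{N-1}\Big)^{N-1}P(f^N)\Big].
\end{aligned}$$
By the arithmetic–geometric mean inequality, $y\{(N-y)/(N-1)\}^{N-1}\le1$ for $y\in[0,N]$. Hence $\gamma_{\beta_{t-1}}[(Q_tf)^N]\le\gamma_{\beta_t}[f^N]$.

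The factor that one run contributes to $\hat Z$ therefore has mean
$$\eta[Q_1\cdots Q_L1]\le\eta\big[(Q_1\cdots Q_L1)^N\big]^{1/N}\le Z^{1/N}.$$
The $N$ runs are independent, so $\mathbb E[\hat Z]\le Z$.

**Part (b).** By coupling, at a cost of $2NL\zeta$ in probability we may assume that all states are independent exact draws. Let
$$p_t=\frac{d\pi_{\beta_{t-1}}}{d\pi_{\beta_t}},\qquad\kappa_t=\frac{c_tZ_{\beta_{t-1}}}{Z_{\beta_t}},\qquad\rho_t=\frac{c_t}{g_t}=\kappa_tp_t,\qquad D=\sum_t\chi_t.$$
We have $\mathbb E\sum_t(\kappa_t-1)^2\le D/N$. So the event $F=\{\sum_t(\kappa_t-1)^2\le\epsilon/4\}$ fails with probability at most $4D/(N\epsilon)$. On $F$, every $\kappa_t$ lies in $[1/2,3/2]$, and therefore
$$\mathbb E\Big[\mathbf 1_F\sum_t\pi_{\beta_t}[(\rho_t-1)^2]\Big]\le\frac94D+\frac DN\le3D. \tag{9}$$

We use two elementary bounds. First, $|\log(1+y)-y|\le y^2$ for $y\ge-1/2$, and $\rho-N/2\le4(\rho-1)^2/N$ for $\rho>N/2$. Together these give, for all $\rho\ge0$,
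$$\Big|(N-1)\log\frac{N-\min\{\rho,N/2\}}{N-1}-(1-\rho)\Big|\le\frac{6(\rho-1)^2}{N}.$$
Second, $\log(g_tr_t)=\log c_t-\log_+(2\rho_t/N)$, and on $F$,
$$\pi_{\beta_{t-1}}\big[\log_+(2\rho_t/N)\big]\le\frac4N\,\pi_{\beta_t}\big[\rho_t^2\,\mathbf 1\{\rho_t>N/2\}\big]\le\frac{16}N\,\pi_{\beta_t}[(\rho_t-1)^2].$$

Substituting into the definition of $\hat Z$ gives
$$\log\frac{\hat Z}{Z}=\sum_t(\log\kappa_t+1-\kappa_t)+\frac1N\sum_{n,t}\kappa_t\{1-p_t(X^n_t)\}+\mathcal E,$$
where $\mathbb E[\mathbf 1_F|\mathcal E|]\le66D/N$ by (9). On $F$, the first sum is at most $\epsilon/4$ in absolute value. Given the pilot runs, the second term has mean zero, and on $F$ its variance is at most $9D/(4N)$. Chebyshev's inequality at level $\epsilon/2$ for the second term and Markov's inequality at level $\epsilon/4$ for $\mathcal E$ complete the proof. ∎
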